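# THE PRICE OF INDEPENDENT REQUESTS: MINIMAX SELECTION FOR OUTPUT DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each request to a generator returns one sample, diversity is a property of many requests, yet the selector acts inside one. We determine how much diversity this costs. Candidates are i.i.d., and the selector knows how previews relate to finished outputs but not how a prompt's candidates are distributed. We compare it with every *informed* selector, which knows that distribution and has $N$ candidates.

For cosine distances, one rule, *lottery selection*, has a strength at which it matches any given informed selector's reward and keeps a fraction $1-N/(2MT)$ of its output diversity. Here $M\ge N$ is the rule's pool size and $T$ the number of pools it sees. With the same budget and no memory the fraction is one half, which is optimal when $N-1$ candidates survive. In embedding dimension $p\ge2$, the minimax loss of diversity at matched reward is $\Theta(\min\{N/M,\ pN^2/M^2\})$ without memory and $\Theta(1/T)$ at the same budget.

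We then treat every bounded nonnegative diversity measure of finitely many outputs. With unlimited candidates, the best fraction that can be guaranteed at a fixed strength equals the measure's worst ratio to its concave envelope. For mean pairwise distance it is one exactly for distances of negative type, and its worst value over metrics is one half.

## 1 INTRODUCTION

Progressive selection starts several candidates, inspects a preview of each, finishes a few survivors and delivers the one with the highest final reward. Anonymous (2027) observed that a user of such a pipeline never sees the survivor set. The user sees *output diversity*, the variation of the delivered sample across requests. They showed that keeping the best preview, the *champion*, blocks most of the conversion of set diversity into output diversity, and they proposed two selectors that may drop it.

This identifies one obstacle and leaves the design problem open. How much output diversity is available at a given reward, and which selector delivers it? Dropping the champion does not settle this: on a simple prompt, both proposed selectors lose all their diversity as the pool grows, at every strength (Section 4).

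The remaining obstacle is information. A candidate adds diversity if it differs from what *other* requests deliver, and the selector does not see those requests. An *informed* selector, which knows the prompt's candidate distribution, can work out what they deliver. A *blind* selector has only previews. We measure the gap between the two, assuming i.i.d. candidates and a known law of finished outputs given previews.

- **One rule competes with all selectors.** For cosine distances, lottery selection at a suitable strength matches any informed selector's reward and keeps half of its diversity, with the same budget and no memory. Remembering 49 earlier pools raises the fraction to 99% (Theorem 1).
- **Its rates are minimax optimal.** We prove matching lower bounds without memory, at the same budget, and in high dimension. In high dimension only the total number of previews seen matters. In low dimension, larger pools reduce the loss quadratically faster than memory does (Theorem 2).
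- **Concavity decides what can be converted.** For every bounded nonnegative measure of finitely many outputs, we find the exact worst-case fraction attainable at a fixed strength with unlimited candidates (Theorem 3). For general metrics half of the diversity can be out of reach at any budget (Theorem 4).

## 2 RELATED WORK

**Inference-time alignment.** The theory of best-of-$N$ relates reward to divergence from the generator or to its coverage (Beirami et al., 2024; Huang et al., 2025). Jiang et al. (2026) study the query cost of matching a prescribed attribute distribution. We take the pipeline, the notion of output diversity and Eq. (2) from Anonymous (2027), who give no guarantee against the best selector.

**Set diversification.** Mean pairwise distance is Rao's quadratic entropy (Rao, 1982). Its concavity for distances of negative type underlies the convex relaxation of max-sum diversification (Cevallos et al., 2016) and the mixing of generators (Rezaei et al., 2025). Our rule solves a program of this familiar kind. The new results concern the law it delivers across requests.

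**Online allocation.** Solving an offline program on past requests and keeping the current request's part is the method of Kesselheim et al. (2014). Agrawal & Devanur (2015) obtain average regret $O(\log T/T)$ for smooth concave objectives, so convergence with long memory is expected. Their bounds do not give the sharp memoryless constant or the dependence on pool size. Trading knowledge of a distribution for extra samples follows Bulow & Klemperer (1996).

**Random convex hulls.** Hayakawa (2026) shows that the hull of $j$ bounded samples in $\mathbb R^p$ comes within squared distance $O(p^2/j^2)$ of the mean with high probability. We need $O(p/j^2)$ in expectation, with a reward coordinate. Our proof uses the counting idea of the sampling lemma (Gärtner & Welzl, 2001).

**Replicability.** Fixed-point arguments limit how well independent runs of a learner can agree (Chase et al., 2023; Dixon et al., 2023). Theorem 3 applies such an argument to independent requests.

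## 3 INFORMED AND BLIND SELECTORS

**Progressive selection.** A candidate has a preview and, once finished, an output and a bounded final reward. The *preview model* is the conditional law of the output and reward given the preview. Previews are *perfect* if they determine both. We identify a *prompt* with the law $P$ of its previews, and candidates are independent.

An $M\to k$ selector sees a pool of $M$ previews and keeps a set $S$ of $k$, possibly at random. The survivor with the highest final reward is delivered, with ties broken uniformly. Write $Q_S$ for the law of the delivered output and reward given the previews in $S$.

**Output diversity.** Until Section 7, outputs have unit embeddings $z\in\mathbb R^p$ with $p\ge2$, and distance is $1-z^\top z'$, as for DreamSim. A law $Q$ has mean reward $R(Q)$, mean embedding $\mu(Q)$ and output diversity

$$D(Q)=\mathbb E_{z,z'\overset{\rm iid}\sim Q}[1-z^\top z']=1-\|\mu(Q)\|^2=\mathbb E_Q\|z-\mu(Q)\|^2. \tag{1}$$

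For a *strength* $\lambda\ge0$, put $F_\lambda=R+\lambda D$. If $W$ is a random law with mean $Q$, then

$$D(Q)=\mathbb E\,D(W)+\mathbb E\,\|\mu(W)-\mu(Q)\|^2. \tag{2}$$

**What a selector knows.** All selectors know the preview model. An *informed* selector is any $N\to k$ rule, which may depend on $P$. We write $Q^\star$ for the law it delivers.

A *blind* selector with *window* $T$ is an $M\to k$ rule that learns about $P$ only through the previews of its own pool and of the $T-1$ preceding pools for that prompt. It is *stateless* if $T=1$. We evaluate the law it delivers once its window is full. Requests at least $T$ apart are independent, so Eq. (1) is also its long-run mean pairwise distance. Throughout,

$$1\le k<N\le M,\qquad n=MT/N.$$

When $M=N$, the two selectors have the same generation budget.

**Prompt banks.** A *bank* is a finite weighted set of prompts. We write $\bar R,\bar D$ for a blind selector's averages over the bank and $\bar R^\star,\bar D^\star$ for an informed selector's. A blind selector may be tuned to the bank, but it is not told which prompt it faces.

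## 4 WHEN LARGER POOLS FAIL

Anonymous (2027) propose two champion-free selectors. *Exact max-sum* keeps the set with the best weighted sum of mean reward and mean pairwise distance. *Density* keeps the $k$ largest scores $\beta v_i-\log\sum_j e^{-d_{ij}/\tau}$, where $v_i$ is the scaled preview reward and $d_{ij}$ the distance.

**Proposition 1 (Collapse in large pools).** *Let previews be perfect, and let a prompt have $L\ge2$ outputs with orthogonal embeddings and fixed rewards. Suppose one output has both the strictly highest reward and the strictly lowest positive probability. For fixed $k$ and $M\to\infty$, the output diversity of exact max-sum, of density and of every selector that keeps the champion tends to zero, uniformly over strengths.*

Density favours whatever is rarest in its pool. Large pools all agree on what that is, so all requests deliver the same rare output. Diversity $1-1/L$ is available in the limit, and the next rule attains it at its largest strength.

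## 5 LOTTERY SELECTION

A *lottery* $w$ assigns to each pool $t$ in the window a distribution $w_t$ over its survivor sets. It induces the law

$$W_w=\frac1T\sum_{t=1}^T\sum_{|S|=k}w_t(S)\,Q_{t,S}. \tag{3}$$

*Lottery selection* puts the $T$ pools in uniformly random order, finds the lottery maximising $F_\lambda(W_w)$, and draws the survivors from the part belonging to the current pool. At strength $0$ it maximises $R$ and then $D$. At strength $\infty$ it maximises $D$ and then $R$. Remaining ties are broken lexicographically.

This is a concave quadratic program in $T\binom Mk$ variables. For $T=1$ and perfect previews, it maximises $\sum_iw_iR_i+\lambda\sum_{i,j}w_iw_jd_{ij}$ over distributions on the candidates that some survivor set can deliver. The spread is placed among the possible winners, and companions serve only to let the drawn candidate win.

**Theorem 1 (Conversion).** *For every preview model, prompt, informed selector and $\lambda\in[0,\infty)$, the law $Q$ delivered by lottery selection at strength $\lambda$ satisfies*

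$$R(Q)+\lambda D(Q)\ \ge\ R(Q^\star)+\lambda\Big(1-\frac{N}{2MT}\Big)D(Q^\star). \tag{4}$$

*Moreover, for every bank and informed selector there is one strength in $[0,\infty]$, shared by all prompts, at which*

$$\bar R\ge\bar R^\star\qquad\text{and}\qquad \bar D\ge\Big(1-\frac{N}{2MT}\Big)\bar D^\star .$$

Concavity alone gives the fraction $1-1/n$, which is zero for a stateless selector at the same budget. The other half comes from a dichotomy. If the lottery stays close to the informed selector's choice, it varies across requests with that choice and gains the second term of Eq. (2). If it moves away, its optimality shows that it has gained within the request.

**Proposition 2 (One half is optimal).** *Let $M=N\ge2$, $k=N-1$, $T=1$ and $\delta>0$. There are a two-prompt bank with perfect previews and an informed selector such that every blind selector has $\bar D<(\frac12+\delta)\bar D^\star$, whatever its reward.*

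**What the rule needs.** It uses the preview model only through $R(Q_S)$ and $\mu(Q_S)$. Suppose these are estimated from the previews in $S$ with errors at most $\varepsilon_R$ and $\varepsilon_\mu$, the estimated embeddings lying in the unit ball. Then Eq. (4) loses at most $2\varepsilon_R+4\lambda\varepsilon_\mu$.

No model is needed if one pays to finish all $M$ candidates and runs the rule with $k=1$. Theorem 1 then holds against every pruning schedule and final rule that starts $N$ trajectories and returns one unchanged, because each is a randomised choice among $N$ finished outputs.

## 6 WHAT CANDIDATES AND MEMORY BUY

The *minimax deficit* $\Delta=\Delta(N,M,k,T,p)$ is the infimum of the numbers $\delta\ge0$ with the following property. For every preview model in dimension $p$, every bank and every informed selector, some blind selector has $\bar R\ge\bar R^\star$ and $\bar D\ge\bar D^\star-\delta$.

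**Theorem 2 (Minimax deficit).** *For all $1\le k<N\le M$, $T\ge1$ and $p\ge2$, up to absolute constants,*

$$\Delta\asymp\begin{cases}\min\{N/M,\ pN^2/M^2\}&\text{if }T=1,\\[2pt] 1/T&\text{if }M=N,\\[2pt] N/(MT)&\text{if }p\ge MT/N.\end{cases}$$

*Lottery selection attains each upper bound, with its strength chosen as in Theorem 1. The lower bounds hold with perfect previews.*

Three consequences follow. First, at the same budget every stateless selector is a constant away from the informed frontier in the worst case, however large $N$ is. Second, reducing this deficit to a small $\delta$ without memory multiplies the pool size by order $\min\{1/\delta,\sqrt{p/\delta}\}$. Third, a window of order $1/\delta$ does the same with no extra generation, and no shorter window suffices even in two dimensions.

Rare modes drive the first and third lower bounds. A mode that is usually absent from the window is delivered roughly in proportion to its frequency, so a blind selector cannot bring modes of different frequencies to a common rate. An informed selector can.

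## 7 WHICH DIVERSITY MEASURES CONVERT

Now let $D(Q)=\mathbb E f(Y_1,\dots,Y_s)$, where the outputs $Y_i$ are i.i.d. under $Q$ and $f$ is any measurable function with values in $[0,1]$, not identically zero. Define the *conversion constant*

$$\kappa(D)=\inf\frac{D(\sum_i\pi_iQ_i)}{\sum_i\pi_iD(Q_i)}, \tag{5}$$

over finite mixtures with positive denominator. It is the worst ratio of $D$ to its concave envelope.

**Theorem 3 (Exact conversion constant).** *Put $\gamma=\kappa(D)\big(1-\binom s2/(T\lfloor M/N\rfloor)\big)$.*

*(a) For every preview model and $\lambda\in[0,\infty)$, some blind selector satisfies $R(Q)+\lambda D(Q)\ge R(Q^\star)+\lambda\gamma D(Q^\star)$ for all prompts and informed selectors. For every bank and informed selector, some blind selector has $\bar R=\bar R^\star$ and $\bar D\ge\gamma\bar D^\star$.*

*(b) For every $c>\kappa(D)$ and $k$, there are $N$ and a preview model with finitely many previews such that, for all $M$ and $T$, every blind selector has $R(Q)+D(Q)<R(Q^\star)+cD(Q^\star)$ for some prompt and informed selector.*

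When $D$ is not concave, several diverse laws can have a less diverse mixture. Each request can then find a good law, but requests must also agree on which one to use.

| Measure, scaled to $[0,1]$ | $\kappa$ |
|---|---|
| Mean pairwise distance of negative type (cosine, $\ell_1$, $\ell_2$) | $1$ |
| Expected number of distinct modes among $s$ outputs | $1$ |
| Mean pairwise distance in any metric not of negative type | in $[\frac12,1)$ |
| Expected smallest distance, or Gram determinant, of $s\ge3$ outputs | $0$ |

Part (b) uses imperfect previews and a fixed strength, and its prompt depends on the selector. For the class of all metrics these restrictions can be removed.

**Theorem 4 (General metrics).** *For every $\delta\in(0,1)$ and $k$ there is $N$ with the following property. For all $M$ and $T$, there are a finite metric space and a bank with perfect previews and constant reward on which, for mean pairwise distance, an informed selector has $\bar D^\star\ge1-\delta$ and every blind selector has $\bar D\le\frac12+\delta$.*

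With Theorem 3(a), this makes one half the exact worst-case limit for metrics at matched reward.

## 8 CONCLUSION

For cosine distances and a known preview model, a lottery over survivor sets converts diversity within a request into diversity across requests. Its worst-case loss has the optimal order in each regime of Theorem 2. For other measures, the departure from concavity sets a limit that no pool size or window removes.

**Scope.** The guarantees are worst-case, and we report no experiments. The stateless factor of one half cannot certify gains of a few per cent, such as those measured by Anonymous (2027); that takes a larger $n$. The exact rate remains open when $T>1$, $M>N$ and $p<n$ hold together. There we show only that $\Delta$ lies between orders $p/n^2$ and $1/n$.

## REFERENCES

S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

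Anonymous. From set diversity to output diversity: Progressive selection for inference-time alignment. Under review at ICLR, 2027.

A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.

J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 86, 1996.

A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. In *SoCG*, 2016.

Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In *FOCS*, 2023.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In *NeurIPS*, 2023.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

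S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

K. Jiang, M. Austern, E. Dobriban, and J. M. Klusowski. Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607, 2026.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.

C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. *Theoretical Population Biology*, 21, 1982.

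P. Rezaei, F. Farnia, and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. In *ICLR*, 2025.

**Guide to the appendix.** Appendices A.1 to A.3 prove the results of Sections 4 and 5. Appendices A.4 and A.5 prove the two directions of Theorem 2. Appendices A.6 and A.7 prove Theorems 3 and 4.

## A PROOFS AND THEORY

### A.1 COLLAPSE IN LARGE POOLS

*Proof of Proposition 1.* Call the distinguished output $A$. With probability tending to one, the pool holds at least $k$ copies of $A$ and strictly more copies of every other output. This event does not depend on any strength, and we show that every listed rule delivers $A$ on it.

The champion is a copy of $A$. A max-sum set without $A$ is improved by swapping $A$ in, which raises reward and lowers no distance; this is the exchange used in Proposition 3 of Anonymous (2027). For density, an output with $m$ copies has crowding $m+e^{-1/\tau}(M-m)$, which increases in $m$, so $A$ has the strictly highest score for all $\beta\ge0$. In each case $A$ survives and wins. □

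On the same event every output can be delivered, so lottery selection at strength $\infty$ with $T=1$ delivers them uniformly.

### A.2 THE CONVERSION THEOREM

**Lemma 1 (Quadratic growth).** *If $W$ maximises $F_\lambda$ over a convex set of laws containing $W'$, then $F_\lambda(W)\ge F_\lambda(W')+\lambda\|\mu(W)-\mu(W')\|^2$.*

*Proof.* With $m=\mu(W)$ and $m'=\mu(W')$,

$$F_\lambda(W')-F_\lambda(W)=\big[R(W')-R(W)-2\lambda\, m^\top(m'-m)\big]-\lambda\|m'-m\|^2 .$$

The bracket is the derivative at $W$ towards $W'$, so it is at most zero. □

*Proof of Theorem 1.* The proof has four parts.

*The delivered law.* Let $W$ be the optimal law in Eq. (3). The pools are i.i.d., so the position of the current pool is uniform and independent of the shuffled window. Given that window, the delivered law is therefore $W$. Hence $Q=\mathbb E\,W$. The same holds for any way of choosing a lottery from the shuffled window.

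*A feasible lottery.* In each pool, draw $N$ distinct candidates in random order and apply the informed selector to them. This is a lottery, and its law $\widehat W$ satisfies $\mathbb E\,\widehat W=Q^\star$. Put $\hat m=\mu(\widehat W)$ and $v=\mathbb E\|\hat m-\mu(Q^\star)\|^2$.

The vector $\hat m$ averages $T$ independent U-statistics of order $N$ on $M$ samples. Their kernel is a symmetrised conditional expectation of the informed selector's delivered embedding, so its total variance is at most $D(Q^\star)$. Such a U-statistic has at most $N/M$ times the variance of its kernel (Hoeffding, 1948, Theorem 5.2). Summing over coordinates gives

$$v\le D(Q^\star)/n. \tag{6}$$

*The inequality.* Put $m=\mu(W)$. Apply Eq. (2) to $W$, then Lemma 1, then Eq. (2) to $\widehat W$:

$$\begin{aligned}F_\lambda(Q)&=\mathbb E F_\lambda(W)+\lambda\,\mathbb E\|m-\mu(Q)\|^2\\&\ge \mathbb E F_\lambda(\widehat W)+\lambda\,\mathbb E\big[\|m-\hat m\|^2+\|m-\mu(Q)\|^2\big]\\&\ge F_\lambda(Q^\star)-\lambda v+\tfrac\lambda2\,\mathbb E\|\hat m-\mu(Q)\|^2\ \ge\ F_\lambda(Q^\star)-\tfrac\lambda2 v .\end{aligned}$$

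The third line uses $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$ and the fact that the mean minimises expected squared distance. Eq. (6) now gives Eq. (4). The same argument with objective $D$ shows that $D(Q)\ge(1-\frac1{2n})D(Q^\star)$ at strength $\infty$.

*Matched reward.* For a fixed window, the attainable pairs $(R,\mu)$ form a polytope. At each strength in $[0,\infty]$ the optimal pair is unique, because $D$ is strictly concave in $\mu$ and a larger $R$ is preferred at equal $\mu$. By compactness and uniqueness it is continuous on $(0,\infty)$.

It is also continuous at $0$. Write $(R_\lambda,D_\lambda)$ for the optimal values. From $R_\lambda+\lambda D_\lambda\ge R_0+\lambda D_0$ and $R_\lambda\le R_0$ we get $D_\lambda\ge D_0$ and $R_\lambda\to R_0$. So every limit point is the optimum at strength $0$. Exchanging $R$ and $D$ gives continuity at $\infty$.

By bounded convergence, $\bar R$ and $\bar D$ are continuous in the strength. The closed sets $\{\lambda:\bar R\ge\bar R^\star\}$ and $\{\lambda:\bar D\ge(1-\frac1{2n})\bar D^\star\}$ contain $0$ and $\infty$ respectively, and by Eq. (4) they cover $[0,\infty]$. This interval is connected, so they intersect. □

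**Estimated models.** The proof of Eq. (4) applies unchanged to the estimated rewards and embeddings, with $D=1-\|\mu\|^2$. Returning to the true values changes each side by at most $\varepsilon_R+2\lambda\varepsilon_\mu$.

### A.3 ONE HALF IS OPTIMAL

*Proof of Proposition 2.* Take two outputs $A$ and $B$ with orthogonal embeddings, $A$ having the higher reward. With $N-1$ survivors, a pool with at least two copies of $A$ delivers $A$, and a pool with none delivers $B$. The selector has a choice only when the pool holds exactly one $A$. Given this event, the pool has the same law under every prompt, so a blind selector delivers $A$ with a probability $a$ that does not depend on the prompt.

Let $\varepsilon\to0$ and $\eta=\varepsilon^{N-1}$. The first prompt has $P(A)=\eta$ and delivers $A$ with probability $aN\eta+o(\eta)$. The second has $P(B)=\varepsilon$ and delivers $B$ with probability $(1-a)N\eta+o(\eta)$.

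A law with masses $q$ and $1-q$ has diversity $2q(1-q)$. With equal weights on the prompts, $\bar D=N\eta+o(\eta)$, uniformly in $a$. The informed selector takes $a=1$ on the first prompt and $a=0$ on the second, giving $\bar D^\star=2N\eta+o(\eta)$. □

### A.4 UPPER BOUNDS ON THE DEFICIT

Theorem 1 gives $\Delta\le1/(2n)$. The dependence on dimension comes from the following lemma.

**Lemma 2 (Fast approximation).** *Let $(\rho_i,m_i)\in\mathbb R\times\mathbb R^p$ be i.i.d., with $\rho_i$ bounded and $\|m_i\|\le1$, and let $\lambda>0$. Let $\Phi_j$ be the maximum of $\Phi(\rho,m)=\rho-\lambda\|m\|^2$ over the convex hull of the first $j$ points, and put $\Phi^\star=\Phi(\mathbb E\rho_1,\mathbb Em_1)$. Then*

$$g_j:=\Phi^\star-\mathbb E\,\Phi_j\le 48\lambda(p+1)/j^2 .$$

*Proof.* The maximiser is unique; let $u_j$ be its second component. Define

$$h_i(u)=\rho_i-2\lambda u^\top m_i+\lambda\|u\|^2 .$$

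This function is $4\lambda$-Lipschitz on the unit ball, and for fixed $u$ we have $\mathbb E h_i(u)=\Phi^\star+\lambda\|u-\mathbb Em_1\|^2\ge\Phi^\star$. First-order optimality gives $h_i(u_j)\le\Phi_j$ for $i\le j$, with equality for points of positive weight.

Let $j\ge2$ and $\xi_j=\|u_j-u_{j-1}\|$. Since $u_{j-1}$ is independent of point $j$,

$$\Phi^\star\le\mathbb E\,h_j(u_{j-1})\le\mathbb E\,\Phi_j+4\lambda\,\mathbb E\,\xi_j. \tag{7}$$

We bound $\xi_j$ in two ways. The computation of Lemma 1 gives $\lambda\xi_j^2\le\Phi_j-\Phi_{j-1}$. Also, the points of positive weight lie in an affine hyperplane of $\mathbb R^{p+1}$, so by Carathéodory's theorem at most $p+1$ of them represent the maximiser. Deleting any other point leaves it unchanged. By exchangeability, $\Pr\{\xi_j>0\}\le(p+1)/j$.

Put $a=16\lambda(p+1)$. Cauchy–Schwarz in Eq. (7) gives

$$g_j\le\sqrt{a\,(g_{j-1}-g_j)/j}.$$

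We prove $g_j\le3a/j^2$ by induction. For $j\le4$, we have $g_j\le g_1\le\lambda\le3a/j^2$. For $j\ge5$, if $g_j>3a/j^2$, then

$$g_{j-1}\ge g_j+\frac{jg_j^2}{a}>\frac{3a(j+3)}{j^3}\ge\frac{3a}{(j-1)^2},$$

since $j^2-5j+3\ge0$. This contradicts the induction hypothesis. □

*Proof of the upper bounds in Theorem 2.* Only the bound $O(p/n^2)$ for $T=1$ remains. Take $j=\lfloor n\rfloor\ge n/2$ disjoint blocks of $N$ candidates. Let $(\rho_i,m_i)$ be the conditional mean reward and embedding that the informed selector delivers from block $i$. These points are i.i.d. with mean $(R(Q^\star),\mu(Q^\star))$, and lotteries attain their convex hull. Eq. (2) and Lemma 2 give

$$F_\lambda(Q)\ge\mathbb E F_\lambda(W)\ge F_\lambda(Q^\star)-288\lambda p/n^2 .$$

Taking $\rho_i=0$ gives the corresponding bound on $D$ at strength $\infty$. The matched-reward argument of Appendix A.2, with threshold $\bar D^\star-288p/n^2$, yields $\Delta\le288p/n^2$. □

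### A.5 LOWER BOUNDS ON THE DEFICIT

If every blind selector has $\bar R+\bar D\le\bar R^\star+\bar D^\star-\delta$ on some bank, then $\Delta\ge\delta$. We construct two such banks, both with perfect previews. The vectors $e_0,e_1,\dots$ are orthonormal.

**Lemma 3 (Rare modes).** *For all parameters, $\Delta\ge10^{-5}\min\{1/n,\ p/n^2\}$.*

*Proof.* Put

$$V=MT,\qquad L=\min\{p-1,\lfloor n\rfloor\},\qquad\varepsilon=\frac1{16V},\qquad q=\frac{N\varepsilon}2=\frac1{32n}.$$

There are two common outputs $\pm e_0$ with reward $0$, and $L$ rare outputs $e_1,\dots,e_L$ with reward $2q$. The bank is uniform over $\theta\in\{1,2\}^L$. Prompt $\theta$ gives $e_i$ probability $\theta_i\varepsilon$ and splits the rest equally between $\pm e_0$. The total rare probability is $\sigma\le2L\varepsilon\le1/(8N)$. A delivered law with masses $Q_i$ and $Q_\pm$ has

$$F_1(Q)=1+Lq^2-\sum_{i=1}^L(Q_i-q)^2-(Q_+-Q_-)^2. \tag{8}$$

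*Informed selector.* If the pool holds exactly one rare candidate $e_i$, keep it with probability $a_i$ and fill the remaining slots with the first common candidates. This is possible because $k<N$. Otherwise keep the first $k$ candidates. The rule ignores signs, so $Q_+=Q_-$.

Pools with several rare candidates contribute at most $N^2\theta_i\varepsilon\sigma\le N\varepsilon/4<q$ to $Q_i$. Pools whose only rare candidate is $e_i$ have probability at least $N\varepsilon(1-N\sigma)>q$. Hence some $a_i\in[0,1]$ gives $Q_i=q$, and $F_1(Q^\star)=1+Lq^2$.

*Blind selector.* Change one $\theta_i$ from $1$ to $2$. The probability of the preview $e_i$ doubles. That of each common preview is multiplied by $1-\varepsilon/(1-\sigma)\ge1-1/(15V)$. So the probability of every window containing $e_i$ is multiplied by at least $2\cdot\frac{14}{15}>\frac32$.

Only these windows can deliver $e_i$, so the values $x,x'$ of $Q_i$ before and after the change satisfy $2x'\ge3x$. Then $2(x'-q)-3(x-q)\ge q$, and Cauchy–Schwarz gives

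$$(x-q)^2+(x'-q)^2\ge q^2/13 .$$

Averaging Eq. (8) over the bank shows a loss of at least $Lq^2/26$. Finally, $L\ge\frac12\min\{p,n\}$. □

**Lemma 4 (Same budget).** *If $M=N$, then $\Delta\ge1/(5184\,T)$.*

*Proof.* Put $\eta=1/(9\sqrt T)$, $\phi(x)=1-(1-x/N)^N$ and $q=\phi(1/4)$. On $[0,\frac12]$ we have $\phi'\ge\frac12$.

Besides common outputs $\pm e_0$ with reward $0$, take two outputs with embedding $e_1$: $H$ with reward $3$ and $O$ with reward $2q$. Two equally weighted prompts have

$$P_\pm(H)=\frac{1/4\pm\eta}{N},\qquad P_\pm(O)=\frac{\eta}{4N},$$

and split the rest equally between the common outputs. Under both, $H$ and $O$ together have probability at most $1/(2N)$.

*Informed selector.* It ignores signs and delivers $H$ whenever $H$ is present. Otherwise it delivers $O$ whenever possible under $P_-$, and avoids $O$ whenever possible under $P_+$. Its mean embedding is $u_\pm e_1$, where

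$$u_+\ge\phi(\tfrac14+\eta)\ge q+\tfrac\eta2,\qquad u_-\le\phi(\tfrac14-\eta)+\tfrac\eta4\le q-\tfrac\eta4 .$$

Give each output a *score* equal to its reward minus $2u_\pm e_1^\top z$. The scores are $3-2u_\pm$ for $H$, $2(q-u_\pm)$ for $O$ and $0$ for common outputs. The informed selector thus maximises the delivered score on every pool. By concavity, $F_1(Q^\star)-F_1(Q)$ is at least the difference in expected scores.

*Blind selector.* Since $M=N$, it gains score on no pool. Let $E$ be the event that the current pool holds one $O$ and $N-1$ common outputs. Under both prompts $\Pr(E)\ge\eta/8$, and on $E$ the wrong decision about $O$ costs at least $\eta/2$.

Given $E$, the current pool has the same law under both prompts. For one earlier preview,

$$\chi^2(P_+\|P_-)\le(2\eta/N)^2(8N+2)\le36\eta^2/N .$$

The earlier pools therefore have Kullback–Leibler divergence at most $36\eta^2T=4/9$. By Pinsker's inequality their total variation distance is below $\frac12$. So the conditional probability of the wrong decision, averaged over the two prompts, is at least $\frac14$. The average loss is at least $\frac\eta8\cdot\frac\eta2\cdot\frac14=1/(5184\,T)$. □

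Lemma 3 gives the first and third lower bounds of Theorem 2, and Lemma 4 gives the second.

### A.6 THE CONVERSION CONSTANT

*Proof of Theorem 3(a).* First, every random law $W$ satisfies

$$D(\mathbb E\,W)\ge\kappa\,\mathbb E\,D(W). \tag{9}$$

To see this, apply Eq. (5) to the average of $\ell$ independent copies of $W$ and take expectations. In the expansion of $D$ at this average, each term with $s$ distinct copies has expectation $D(\mathbb E\,W)$. The other terms have total weight at most $\binom s2/\ell$. Let $\ell\to\infty$.

Take $\lfloor M/N\rfloor$ disjoint blocks of size $N$ in each pool, giving $j=T\lfloor M/N\rfloor$ blocks. Let $\widehat W$ be the law of the lottery that applies the informed selector to a uniform block of each pool. The same expansion and $f\ge0$ give

$$\mathbb E\,R(\widehat W)=R(Q^\star),\qquad\mathbb E\,D(\widehat W)\ge\Big(1-\tbinom s2/j\Big)D(Q^\star). \tag{10}$$

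For the first claim, shuffle the window and choose the lottery whose law $W$ maximises $R+\lambda\kappa D$. Then $Q=\mathbb E\,W$, and Eq. (9) gives

$$R(Q)+\lambda D(Q)\ge\mathbb E[R(W)+\lambda\kappa D(W)]\ge\mathbb E[R(\widehat W)+\lambda\kappa D(\widehat W)].$$

Eq. (10) completes the bound.

For the second claim, regard the bank as a prior. Draw a prompt from the posterior given the shuffled window, and use the lottery $\widehat W$ of that prompt's informed rule. The window has the same joint law with the drawn prompt as with the true one. Hence the bank averages of Eq. (10) hold for the lottery used. Apply Eq. (9) conditionally on the true prompt and average. □

*Proof of Theorem 3(b).* Choose a mixture of $L$ laws and $\eta>0$ with

$$D\Big(\sum_i\pi_iQ_i\Big)-c\sum_i\pi_iD(Q_i)<-\eta .$$

There are $L$ previews. Preview $i$ finishes with output law $Q_i$ and deterministic reward $-cD(Q_i)$.

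On any prompt, the informed selector picks a most likely preview $i$ and keeps $k$ copies of it when they exist. It fails with probability at most $b=\Pr\{\mathrm{Bin}(N,1/L)<k\}$. Thus $R(Q^\star)\ge-cD(Q_i)-cb$ and $D(Q^\star)\ge D(Q_i)-sb$. Fix $N$ so large that $c(s+1)b<\eta$. Then $R(Q^\star)+cD(Q^\star)>-\eta$ on every prompt.

For a blind selector, let $\psi_i(P)$ be the probability that the delivered candidate has preview $i$. It is a polynomial in $P$ and vanishes when $P(i)=0$. Put $C_i=\{P:\psi_i(P)\ge\pi_i\}$. If $P$ is supported on $J$, then $\sum_{i\in J}\psi_i(P)=1\ge\sum_{i\in J}\pi_i$, so $P\in\bigcup_{i\in J}C_i$.

The lemma of Knaster et al. (1929) states that closed subsets of a simplex with this covering property have a common point. At that point $\psi(P)=\pi$. Rewards are determined by previews, so the final comparison does not depend on the outputs, and the delivered output has law $\sum_i\pi_iQ_i$. Hence $R(Q)+D(Q)<-\eta$. □

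**Values of the constant.** By definition, $\kappa=1$ exactly when $D$ is concave. For a symmetric pairwise distance $d$,

$$D(tQ+(1-t)Q')-tD(Q)-(1-t)D(Q')=-t(1-t)\iint d\ \mathrm d(Q-Q')^{\otimes2}.$$

Concavity is therefore equivalent to *negative type*: $\sum_{i,j}a_ia_jd(y_i,y_j)\le0$ whenever $\sum_ia_i=0$. The finite condition extends to all laws by applying it to empirical measures and taking expectations.

The expected number of distinct modes is $\sum_h(1-(1-q_h)^s)$, which is concave in the mode probabilities $q_h$.

For a metric, draw $i\sim\pi$, then $Y,Y'\sim Q_i$, and an independent $Z$ from the mixture. Averaging $d(Y,Y')\le d(Y,Z)+d(Z,Y')$ gives $\kappa\ge\frac12$.

Finally, let $f$ vanish whenever two arguments coincide, as both measures in the last row of the table do. Mix a law of positive diversity, with weight $\varepsilon$, into a point mass. The numerator of Eq. (5) is $O(\varepsilon^{s-1})$ and the denominator has order $\varepsilon$, so $\kappa=0$ for $s\ge3$.

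### A.7 GENERAL METRICS

*Proof of Theorem 4.* We hide several diverse groups so that two requests cannot agree on one. Put $G=\lceil1/\delta\rceil$ and fix $N>k$ with $\Pr\{\mathrm{Bin}(N,1/G)<k\}\le\delta/4$. Put $V=MT$ and let $L$ be large.

*The bank.* Outputs are pairs $(i,a)\in[L]\times\mathbb Z_G^L$. Distinct outputs $(i,a)$ and $(j,b)$ are at distance $1$ if $a_j=b_i$, and at distance $\frac12$ otherwise. This is a metric because all nonzero distances lie in $[\frac12,1]$.

To draw a prompt, take independent uniform labels $g\in\mathbb Z_G^L$ and a uniform symmetric matrix $U\in\mathbb Z_G^{L\times L}$. Set $A_{ij}=g_i+U_{ij}$. The prompt is uniform on the outputs $y_i=(i,A_{i\cdot})$. For $i\ne j$, $d(y_i,y_j)=1$ exactly when $g_i=g_j$.

*Informed selector.* Fix a most frequent label, and keep the first $k$ candidates with that label when they exist. Then $\bar D^\star\ge(1-\delta/4)^2(1-G/L)\ge1-\delta$ for large $L$.

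*Blind selector.* Consider two independent windows for one prompt, with index tuples $I$ and $J$. Their $2V$ indices are distinct except with probability at most $2V^2/L$, and we condition on distinctness. Let $\alpha_I$ be the vector of delivery probabilities in the first window. It is a function of $I$, the block $B_I=A_{I\times I}$ and the columns $C_l=A_{I\times\{l\}}$ for $l\notin I$. Given $I$, these columns are i.i.d. uniform and independent of $(g,B_I)$.

Condition on $I$, $J$, $g$ and the entries of $U$ in $(I\cup J)^2$. The two windows then depend on disjoint sets of independent entries, so their deliveries are independent. Their laws are

$$\bar\alpha_I=\mathbb E[\alpha_I\mid I,J,B_I,(C_l)_{l\in J}]$$

and the corresponding $\bar\alpha_J$. Put $\beta_I=\mathbb E[\alpha_I\mid I,B_I]$, and define $\beta_J$ likewise.

Given $(I,B_I)$, decompose $\alpha_I$ into orthogonal components indexed by sets of columns (Efron & Stein, 1981). Their expected squared norms sum to at most one. The difference $\bar\alpha_I-\beta_I$ is the sum of the components indexed by nonempty subsets of $J$. A fixed nonempty set lies in $J$ with probability at most $V/(L-V)$. Hence

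$$\mathbb E\|\bar\alpha_I-\beta_I\|_1\le\sqrt{V\,\mathbb E\|\bar\alpha_I-\beta_I\|_2^2}\le\frac V{\sqrt{L-V}},$$

and the same bound holds for $J$. The two deliveries therefore share a label with probability at most

$$\mathbb E\sum_{i\in I,\,j\in J}\beta_I(i)\,\beta_J(j)\,\mathbf 1\{g_i=g_j\}+\frac{2V}{\sqrt{L-V}}.$$

Adding a constant to all labels in $I$ and subtracting it from $U_{I\times I}$ preserves the law of $(g,U)$ and leaves $B_I$ and $B_J$ unchanged. So $g_i-g_j$ is uniform given $(I,J,B_I,B_J)$, and the expectation above equals $1/G$. It follows that

$$\bar D\le\frac12+\frac12\Big(\frac1G+\frac{2V}{\sqrt{L-V}}+\frac{2V^2}L\Big)\le\frac12+\delta$$

for large $L$, uniformly over blind selectors. □
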